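# Pessimistic Q-Learning for Reachability and Total Reward: Optimal Sample Complexity without a Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the probability of reaching a goal, or more generally an undiscounted sum of nonnegative rewards, is difficult for model-free reinforcement learning. The Bellman operator need not contract, greedy policies may loop forever, and a trajectory may be exponentially long in the number of states. Guarantees that are nearly free of the trajectory length have so far relied on estimating a model. We show that, in the offline tabular setting, no model is needed. We give a single-pass pessimistic Q-learning algorithm that stores $\widetilde O(SA)$ numbers for $S$ states and $A$ actions. When values are at most one, it competes to within $\varepsilon$ with any deterministic stationary policy of concentrability $C$, using $\widetilde O(SC/\varepsilon^2)$ trajectories. This is minimax optimal up to logarithmic factors at every accuracy, and the trajectory length enters only through those factors. The process may contain arbitrary end components, and the algorithm needs no bound on hitting times or transition probabilities.

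## 1 Introduction

Many decision problems come with neither a deadline nor a discount. A protocol should eventually deliver its message, and a search should eventually find a solution. Such problems are modeled by Markov decision processes (MDPs) with a *reachability* objective, a special case of undiscounted total reward. Often the available data are logs of complete runs under some unknown behavior policy.

Model-free methods face two obstacles here. The first is that a policy can stay forever in a set of nonterminal states, called an end component. The Bellman equation then has many solutions, and even a policy that is greedy for the correct solution can earn nothing (Xuan and Wang, 2026). The recent Q-learning algorithm of Chang and Bansal (2026) has an asymptotic guarantee, and only for MDPs without such components.

The second obstacle is the expected length $L$ of a trajectory. Jiang and Agarwal (2018) asked whether long horizons require more trajectories when the total reward is bounded. For model-based methods the answer is essentially no (Zhang et al., 2021; Ren et al., 2021; Tarbouriech et al., 2021). These methods can run arbitrarily many backups on a stored model of size $S^2A$. A model-free learner must instead carry information across $L$ steps while the data stream past, and it can afford an error of only about $\varepsilon/L$ per step. The contrast is visible in Chen et al. (2021), who note that their model-based algorithm for stochastic shortest paths is horizon-free while their model-free one is not. This leads to the question:

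> *Can a model-free learner solve a general reachability problem from as few logged trajectories as a contextual bandit requires, however long the trajectories are?*

We answer yes, up to logarithmic factors. Our starting point is the pessimistic Q-learning of Shi et al. (2022), which was designed for partial coverage in finite-horizon MDPs. It raises value estimates only to lower confidence bounds, and it ties changes of the policy to these updates. Its analysis reweights the behavior data by a density ratio that the learner never sees. In the undiscounted setting, the first idea disposes of end components. The second can be developed into an argument that makes no reference to a horizon.

| Work | Type | Setting | Trajectories |
|---|---|---|---|
| Ren et al. (2021) | model-based | total reward $\le1$, uniform coverage | $\frac1{d_m\varepsilon^2}+\frac S{d_m\varepsilon}$, where $d_m\le\frac1{SA}$ |
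| Yin et al. (2022) | model-based | shortest path, positive costs | optimal leading term, burn-in polynomial in trajectory length |
| Wang et al. (2024), tabular case | model-based | total reward $\le 1$ | $S^2AC/\varepsilon^2$ |
| Shi et al. (2022) | model-free | time-inhomogeneous, horizon $L$, rewards in $[0,1]$ | $L^3SC/\varepsilon^2+L^4SC/\varepsilon$ |
| Chang and Bansal (2026) | model-free | reachability, no end components | asymptotic guarantee |
| **This work** | **model-free** | **values $\le1$, any end components** | $\boldsymbol{SC/\varepsilon^2}$ |
| Lower bound (Rashidinejad et al., 2021) | any | contextual bandits, $C\ge2$ | $SC/\varepsilon^2$ |

*Table 1: Trajectories needed for accuracy $\varepsilon$, ignoring logarithmic factors. The settings differ as indicated.*

### 1.1 Main contributions

Consider an MDP with nonnegative rewards whose values are at most $B$. For reachability, $B\le1$.

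- We introduce **LCB-Q-Stack**, which reads each transition once and stores logarithmically many Q-tables. It competes to within $\varepsilon$ with any deterministic stationary policy of concentrability $C$, given
$$\widetilde O\big(B^2SC/\varepsilon^2\big)$$
trajectories, for every $\varepsilon\in(0,B]$. To our knowledge, this is the first model-free offline guarantee that is polylogarithmic in the trajectory length. It also has smaller polynomial factors than the horizon-free model-based bounds in Table 1.
- The algorithm certifies a lower bound on the value of its policy, and the certificate is valid without any coverage. It needs no knowledge of $\varepsilon$, $B$, $C$, $L$, the end components, or the smallest transition probability.

The proof has three new ingredients: a change of measure along excursions of the behavior chain, a proof that randomly timed references are as accurate on average as the running estimate, and a comparison between time scales that saves a factor of $S$.

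### 1.2 Related works

**Pessimism in offline RL.** Optimal model-based rates under single-policy concentrability are known for finite-horizon and discounted MDPs (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024). Shi et al. (2022) and Yan et al. (2023) give model-free counterparts. All these bounds are polynomial in the horizon.

**Learning for reachability.** No bound on the number of *transitions* can hold uniformly over all MDPs of a given size (Yang et al., 2022). Our bound counts trajectories, so there is no conflict. Palasamudram et al. (2026) obtain asymptotic optimality by estimating the model and collapsing its end components. Fixing an action at the moment a value strictly improves is a known device for planning in a given model (Chatterjee et al., 2006).

**Variance reduction.** Reference values were used by Sidford et al. (2018) and Zhang et al. (2020). The closest construction to ours is that of Chen, Lu and Zhang (2026). They keep value snapshots at dyadic ages and obtain optimal model-free rates for discounted and average-reward MDPs with a generative model. They use optimistic, speed-limited iterates, and point out that the accumulated variance of pessimistic iterates is hard to control. We need pessimistic iterates and cannot choose where to sample. Our snapshots are timed by geometric random levels, as in a skip list (Pugh, 1990).

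### 1.3 Notation and paper organization

We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $0/0=0$. Operations and inequalities on vectors are entrywise. The symbol $\lesssim$ hides a universal constant, and $\widetilde O$ also hides logarithms.

Section 2 defines the problem. Section 3 gives the algorithm and the main theorem. Section 4 proves the theorem from six lemmas, whose proofs are in the appendices. Section 5 discusses limitations.

## 2 Background and problem formulation

### 2.1 Tabular total-reward MDPs

**Basics.** There are finite sets $\mathcal S$ and $\mathcal A$ of sizes $S$ and $A$, and a terminal symbol $\bot$. A pair $z=(s,a)$ yields a deterministic reward $r(z)\ge0$ and a successor drawn from a distribution $P_z$ on $\mathcal S\cup\{\bot\}$. Every function $f$ on $\mathcal S$ is extended by $f(\bot)=0$. We write $P_zf$ and $\mathsf{Var}_z(f)$ for its mean and variance under $P_z$.

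Trajectories start at a state $s_\circ$ that is never re-entered. A general initial distribution is covered by adding one state.

**Values.** For a stationary policy $\pi$, let $V^\pi(s)$ be the expected total reward from $s$. Policies need not terminate. We assume only that
$$B:=\max_s\sup_\pi V^\pi(s)<\infty .$$
In particular, $r\le B$. A deterministic $\pi$ satisfies $V^\pi(s)=r(z)+P_zV^\pi$ for $z=(s,\pi(s))$, and some deterministic stationary policy is optimal (Puterman, 1994, Chapter 7).

**Reachability.** Let a goal state pay reward one and then move to $\bot$, and let all other rewards be zero. Then $V^\pi$ is the probability of reaching the goal.

### 2.2 Offline RL under single-policy concentrability

The data are $K$ independent trajectories of an unknown stationary policy $\mu$, each run from $s_\circ$ until $\bot$. Let $d^\pi(z)$ and $d^\pi(s)$ be the expected numbers of visits to $z$ and $s$ in one trajectory of $\pi$.

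**Assumption 1.** The expected length $L:=\sum_zd^\mu(z)$ is finite. The comparator $\pi$ is deterministic and stationary, and $d^\pi(z)\le C\,d^\mu(z)$ for all $z$.

The goal is a policy $\widehat\pi$ with $V^{\widehat\pi}(s_\circ)\ge V^\pi(s_\circ)-\varepsilon$. The main case is an optimal $\pi$, but optimality is not needed. Assumption 1 does not restrict $L$: for example, $C=1$ whenever $\mu=\pi$. A logger that abandons runs at random can be modeled by an extra zero-reward action leading to $\bot$.

We join the trajectories into one stream. At time $t$ the pair is $z_t=(s_t,a_t)$ and its successor is $s'_t$. We set $s_{t+1}=s'_t$ if $s'_t\ne\bot$, and $s_{t+1}=s_\circ$ otherwise.

## 3 Pessimistic Q-learning without a horizon: algorithm and theory

### 3.1 LCB-Q-Stack: references at all time scales

Shi et al. (2022) split the value estimate $V$ into a reference and an advantage, and estimate the two expectations separately. In our setting $V$ may have to change many times within one trajectory. We therefore split it into a stack of nonnegative increments,
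$$V=\sum_{u\text{ on the stack}}\Delta_u ,$$
where $u$ is the time at which an entry was created. Old entries are typically large and have many samples. Young entries have few samples but are typically small.

**Confidence bounds.** The vector $\Delta_u$ never changes after its creation. For each pair $z$, entry $u$ keeps the count $n$, the mean $\widehat m$ and the variance $\widehat v$ (normalized by $n$) of the values $\Delta_u(s'_t)$ seen at later visits to $z$. Define
$$
\mathsf{LCB}_t(u,z)=\bigg[\Big(1-\frac{b_t}n\Big)\widehat m-\sqrt{\frac{b_t\widehat v}{n}}\bigg]^+,\qquad b_t=216\log\frac{4SAt}{\delta},\tag{1}
$$
and set $\mathsf{LCB}_t(u,z)=0$ if $n=0$. Because $\Delta_u\ge0$, no upper bound on its range is needed.

---

**Algorithm 1: LCB-Q-Stack**

Split the data into $M=\lceil\log_2(2/\delta)\rceil$ consecutive groups of $K_0=\lfloor K/M\rfloor$ trajectories. Perform the following run on each group.

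**Initialize** $V=0$, $\widehat r=0$, an arbitrary $\widehat\pi$, and an empty stack.

**For** $t=1,2,\ldots$ until the group is exhausted:

1. *Back up.* For each $a$, compute $Q(a)=\widehat r(s_t,a)+\sum_{u\text{ on the stack}}\mathsf{LCB}_t(u,(s_t,a))$.
2. *Improve.* If $\max_aQ(a)>V(s_t)$, set $V(s_t)\leftarrow\max_aQ(a)$ and $\widehat\pi(s_t)\leftarrow\arg\max_aQ(a)$. Let $D\in\mathbb R^S$ be the resulting change in $V$, possibly zero.
3. *Record.* Set $\widehat r(z_t)\leftarrow r(z_t)$. For each entry $u$, add the sample $\Delta_u(s'_t)$ to the statistics of $(u,z_t)$.
4. *Merge.* Draw an independent level $\ell_t\in\{0,1,\ldots\}$ with $\mathbb P(\ell_t\ge j)=2^{-j}$. Remove all entries of level at most $\ell_t$. Push an entry $t$ with level $\ell_t$, empty statistics, and $\Delta_t=D+\sum_{u\text{ removed}}\Delta_u$.

**Output** the final pair $(\widehat V,\widehat\pi)$ of the run with the largest $V(s_\circ)$.

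---

The levels on the stack are distinct. Over $n$ transitions its depth is therefore $O(\log(2n/\delta))$ with probability $1-\delta$. The algorithm then stores $O(SA\log(2n/\delta))$ real numbers.

### 3.2 Theoretical guarantees for LCB-Q-Stack

**Theorem 1.** *Let Assumption 1 hold, and let $\delta\in(0,1)$ and $\varepsilon\in(0,B]$. Put $v=V^\pi(s_\circ)$, $T=\lceil8KL\rceil$ and $\iota=\log(4SAT/\delta)$. There is a universal constant $c_1$ such that, if*
$$
K\ \ge\ c_1\,SCB\Big(\frac{v\,\iota^{9}}{\varepsilon^2}+\frac{\iota^{15}}{\varepsilon}\Big),\tag{2}
$$
*then with probability at least $1-\delta$,*
$$
V^{\widehat\pi}(s_\circ)\ \ge\ \widehat V(s_\circ)\ \ge\ V^\pi(s_\circ)-\varepsilon .
$$
*The first inequality requires neither coverage nor (2).*

Since $v\le B$ and $\varepsilon\le B$, both terms in (2) are $\widetilde O(B^2SC/\varepsilon^2)$. The factor $v$ helps when the goal is rarely reached: a constant fraction of a reachability probability $v$ is secured with $\widetilde O(SC/v)$ trajectories.

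**Optimality.** Rashidinejad et al. (2021) show that, for offline contextual bandits with $S\ge2$ contexts, $C\ge2$ and $K$ samples, every learner has worst-case expected suboptimality $\gtrsim\min\{1,\sqrt{SC/K}\}$. Such a bandit is a reachability problem on $S+2$ states. The initial state draws the context, and each action leads to the goal with probability equal to its mean reward. Scaling the goal reward by $B$ shows that $B^2SC/\varepsilon^2$ is the optimal order, even for learners with unlimited memory.

**Comparison with model-based approaches.** Yin et al. (2022) use the same notion of concentrability for shortest paths. Their theorem applies once $K$ exceeds a threshold that is quadratic in the trajectory length and grows with the inverse of the smallest positive occupancy. Ren et al. (2021) avoid polynomial dependence on the horizon, but need every pair to be covered. Theorem 1 has neither requirement.

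## 4 Analysis

We analyze one run, continued forever with imaginary further trajectories. Let $V_t$ and $\widehat\pi_t$ be the estimates after line 2 of step $t$, with $V_0=0$. Let $\mathcal F_t$ be generated by steps $1,\ldots,t-1$, including their levels. Both $s_t$ and $V_t$ are $\mathcal F_t$-measurable. The sequence $V_t$ is nondecreasing, and $V_t(s)$ changes only when $s_t=s$.

The first lemma says that pessimism survives end components.

**Lemma 1.** *With probability at least $1-\delta^3/8$, we have $V_t\le V^{\widehat\pi_t}$ for all $t$.*

It remains to show that $V_t(s_\circ)$ rises quickly. We may assume $\kappa:=v/\varepsilon>1$, since otherwise the second inequality of Theorem 1 is trivial. We use the following notation.

- **Snapshots.** With $\max\emptyset=0$, put
$$\tau_t^j=\max\{u<t:\ell_u\ge j\},\qquad U_t^j=V_{\tau^j_t},\qquad\chi_t^j=\mathbf 1\{\tau_t^j>0\}.$$
Thus $U^0_t=V_{t-1}$. At the start of step $t$, the stack has an entry of level $j$ exactly when $\tau_t^j>\tau_t^{j+1}$. That entry is $u=\tau_t^j$, and $\Delta_u=U_t^j-U_t^{j+1}$. We call it a *base* entry if $\chi_t^{j+1}=0$, and an *inner* entry otherwise.

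- **Stopping.** Let $J=\lceil\log_2(8T)\rceil\lesssim\iota$. Let $\sigma$ be the first $t\ge1$ at which one of the following holds:
$$t>T,\qquad\|V_t\|_\infty>B,\qquad\chi^J_t=1,\qquad V_t(s_\circ)\ge v-\varepsilon .\tag{3}$$
The indicator $I_t=\mathbf 1\{t<\sigma\}$ is $\mathcal F_t$-measurable.

- **Reweighted sums.** Let $w(z)=d^\pi(z)/d^\mu(z)$. It vanishes unless $z=(s,\pi(s))$, so $w\le C$ and $\sum_zw(z)\le SC$. For $\mathcal F_t$-measurable functions $h_t$ of a pair, write
$$\langle h\rangle=\mathbb E\sum_{t\ge1}I_t\,w(z_t)\,h_t(z_t).$$
We omit the indices $t$ and $z$ inside the brackets.

- **Residuals.** For $z=(s,a)$, let $\beta_z(f)=r(z)+P_zf-f(s)$.

The three central quantities are
$$
N=\mathbb E\sum_tI_t\mathbf 1\{s_t=s_\circ\},\qquad G=\mathbb E\sum_tI_t\mathbf 1\{s_t=s_\circ\}\big(v-V_t(s_\circ)\big),\qquad Y=\langle\beta^+(V)\rangle+3SCB .
$$
All three are finite, and $\varepsilon N\le G$. We will show that $G\le Y$, and then bound $Y$ by a small multiple of itself plus a term of the desired order.

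**Step 1: changing measure along excursions.** Along a trajectory of $\pi$, the differences $P_zf-f(s)$ telescope in expectation. The next lemma shows that reweighted behavior data nearly do the same, even when $f$ changes within a trajectory. It replaces the recursion over time steps in Shi et al. (2022, Lemma 2).

**Lemma 2.** *Let $f_t:\mathcal S\to\mathbb R$ be bounded and $\mathcal F_t$-measurable, with $f_0=0$ and $f_t=0$ for $t>T$. Then*
$$
\Big|\mathbb E\sum_tw(z_t)\big(P_{z_t}f_t-f_t(s_t)\big)+\mathbb E\sum_t\mathbf 1\{s_t=s_\circ\}f_t(s_\circ)\Big|\le C\,\mathbb E\sum_t\|f_t-f_{t-1}\|_1 .
$$

Take $f_t=I_t(V^\pi-V_t)$ for $t\ge1$. By monotonicity, each coordinate has total variation at most $3B$. Also, $P_zf_t-f_t(s)=-I_t\beta_z(V_t)$ whenever $w(z)>0$. Hence $G\le\langle\beta(V)\rangle+3SCB$, and so
$$
\varepsilon N\ \le\ G\ \le\ G+\langle\beta^-(V)\rangle\ \le\ Y.\tag{4}
$$
Taking $f_t=I_tV^\pi$ instead gives
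$$
\langle r\rangle\le vN+2SCB\le2\kappa Y.\tag{5}
$$

**Step 2: controlling the snapshots.** The levels are memoryless and independent of the data. Consequently, old snapshots have residuals comparable to those of the running estimate.

**Lemma 3.** *For every $j\ge0$, we have $\langle\beta^-(U^j)\rangle\le Y$ and $\langle\chi^j\beta^+(U^j)\rangle\le2Y$.*

Small residuals force the difference of two snapshots to vary little across a transition. For $x\in[0,B]^S$, we measure this by the dispersion
$$
\mathsf H_z(x)=\mathbb E_{s'\sim P_z}\bigg[\frac{(x(s')-P_zx)^2}{\max\{x(s'),P_zx\}}\bigg].
$$
Unlike the variance, the dispersion scales linearly in $x$, so it treats large and small increments alike.

**Lemma 4.** *For all $0\le j<k$,*
$$
\langle\chi^k\,\mathsf H(U^j-U^k)\rangle\lesssim\iota Y,\qquad\langle(\chi^j-\chi^{j+1})\,\mathsf H(U^j)\rangle\lesssim\iota\kappa Y .
$$

**Step 3: decomposing the residual.** Let $\mathcal T_{u,z}$ be the set of times $t<\sigma$ such that $z_t=z$ and entry $u$ is on the stack at the start of step $t$. Define
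$$
\Gamma_{u,z}=\mathbf 1\{\mathcal T_{u,z}\ne\emptyset\}\,P_z\Delta_u+\Big(\sum_{t\in\mathcal T_{u,z}}\big(\Delta_u(s'_t)-P_z\Delta_u\big)^2\Big)^{1/2}.
$$

**Lemma 5.** $Y\lesssim SCB+\iota^2\sum_zw(z)\,\mathbb E\sum_u\Gamma_{u,z}$.

The difficult case is an increment that is large at a few rarely drawn successors. Bounding its effect by $\|\Delta_u\|_\infty$ would cost another factor of $S$. We instead examine a longer interval that contains the increment. If the other successors catch up during that interval, we charge the cost to the growth of $P_zV$, which is at most $B$ in total. If they do not, the imbalance appears as dispersion at a higher level, where it is counted for many more visits. This leads to the following bounds.

**Lemma 6.** *For every $\theta\in(0,1/2]$,*
$$
\sum_zw(z)\,\mathbb E\sum_{u\ \mathrm{base}}\Gamma_{u,z}\lesssim\theta\iota^2Y+\frac{SCB\kappa\iota}{\theta},\qquad
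\sum_zw(z)\,\mathbb E\sum_{u\ \mathrm{inner}}\Gamma_{u,z}\lesssim\theta\iota^3Y+\frac{SCB\iota^2}{\theta^2}.
$$

**Step 4: putting everything together.** Lemmas 5 and 6 give
$$
Y\lesssim\theta\iota^5Y+SCB\Big(\frac{\kappa\iota^3}{\theta}+\frac{\iota^4}{\theta^2}\Big).
$$
Choose $\theta=c_0\iota^{-5}$ with a small universal constant $c_0$, and move the first term to the left. By (4),
$$
N\le\frac Y\varepsilon\lesssim SCB\Big(\frac{v\iota^8}{\varepsilon^2}+\frac{\iota^{14}}\varepsilon\Big).
$$
Since $M\lesssim\iota$, condition (2) ensures $K_0\ge8N$.

By Markov's inequality, a union bound and Lemma 1, each of the following events has probability at most $1/8$:

- at least $K_0$ trajectories begin before time $\sigma$;
- the first $K_0$ trajectories have total length greater than $T$;
- one of $\ell_1,\ldots,\ell_T$ is at least $J$;
- the conclusion of Lemma 1 fails.

If none occurs, then step $\sigma$ belongs to the actual run, and the first three conditions in (3) fail at time $\sigma$. The run therefore ends with $V(s_\circ)\ge v-\varepsilon$ with probability at least $1/2$.

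The $M$ runs are independent, so at least one of them does so with probability at least $1-\delta/2$. The conclusion of Lemma 1 holds for all runs with probability at least $1-M\delta^3/8\ge1-\delta/2$. On both events, the selected run satisfies the claim. This proves Theorem 1. ∎

## 5 Discussions

Under single-policy coverage, a model-free learner can solve reachability and nonnegative total-reward problems with the trajectory complexity of a contextual bandit, up to logarithms. We have not optimized the logarithmic factors, and their exponents are large. They matter when $L$ is exponential in $S$, and it remains open whether a model-free learner can avoid all dependence on $L$.

The excursion arguments use the stationarity of $\mu$, so they do not cover history-dependent logging. They also use a fixed comparator, which is the main obstacle to an extension to stochastic games.

## Appendix A. Technical lemmas

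### A.1 Preliminary facts

The stream $(s_t)$ is a finite irreducible Markov chain on $\{s:d^\mu(s)>0\}$, with invariant measure $d^\mu$. Other states are never visited, and we ignore them. We use three standard facts.

1. Excursions between successive visits to a fixed state, or to a fixed pair, are i.i.d. and independent of the past. This remains true when the levels are included.
2. An excursion from $s$, counted with its first step, contains on average $d^\mu(z)/d^\mu(s)$ visits to $z$ (Norris, 1997, Section 1.7).
3. A martingale with $Z_0=0$ satisfies $\mathbb E\sup_t|Z_t|\lesssim\mathbb E\big(\sum_t(Z_t-Z_{t-1})^2\big)^{1/2}$ (Davis, 1970).

### A.2 A confidence bound for nonnegative variables

The next proof uses the product-martingale method familiar from empirical Bernstein bounds (Waudby-Smith and Ramdas, 2024).

**Lemma 7.** *Let $X_1,\ldots,X_n\ge0$ be i.i.d. with finite mean $m$, empirical mean $\widehat m$ and empirical variance $\widehat v$. Let $x\ge\max\{1,\log n\}$. With probability at least $1-6e^{-x/2}$,*
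$$m\ge(1-36x/n)\,\widehat m-\sqrt{36x\widehat v/n}.$$

*Proof.* The claim is trivial if $m=0$ or $n<36x$. Otherwise, rescale so that $m=1$. Put $W_i=X_i-1$ and $R^2=\sum_iW_i^2$.

For $\lambda\in(0,1/2]$, the product $\prod_i(1+\lambda W_i)$ is positive with mean one. Also, $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Markov's inequality thus gives
$$\sum_iW_i\le x/\lambda+\lambda R^2$$
except with probability $e^{-x}$. Apply this to $\lambda=2^{-k}$ for $1\le k\le\lceil\log_2(2ne^x)\rceil$. Except with a further probability $e^{-x}$, we have $R\le n+\sum_iX_i\le2ne^x$. The total failure probability is at most $6xe^{-x}\le6e^{-x/2}$.

On the remaining event, some grid point lies in $[\lambda_*/2,\lambda_*]$, where $\lambda_*=\min\{1/2,\sqrt x/R\}$. Hence $\sum_iW_i\le4x+3\sqrt xR$.

Put $y=\widehat m-1$. If $y\le0$, the claim holds. Otherwise $R^2=n\widehat v+ny^2$ gives
$$y\le4x/n+3\sqrt{x\widehat v/n}+3y\sqrt{x/n}.$$
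The last term is at most $y/2$, and $\widehat m\ge1$. Therefore $y\le8x\widehat m/n+6\sqrt{x\widehat v/n}$, which implies the claim. ∎

### A.3 Sampling at random times

**Lemma 8.** *Fix a state $s$ and a level $j$. Let $g_t\ge0$ be bounded and $\mathcal F_t$-measurable, with $g_0=0$. Suppose $g_t\le g_{t-1}$ whenever $s_t\ne s$. Then*
$$\mathbb E\sum_t\mathbf 1\{s_t=s\}\,g_{\tau_t^j}\le\mathbb E\sum_t\mathbf 1\{s_t=s\}\,g_t .$$

*Proof.* Let $t_1<t_2<\cdots$ be the visits to $s$, and put $\bar g_i=g_{\tau^j_{t_i}}$. Since $g$ vanishes before $t_1$, we have $\bar g_1=0$.

Let $\xi_i$ indicate that a level at least $j$ is drawn during $[t_i,t_{i+1})$. Given $\mathcal F_{t_i}$, its mean is a constant $q>0$. Since $g$ does not increase on this interval,
$$\bar g_{i+1}\le\xi_i\,g_{t_i}+(1-\xi_i)\,\bar g_i .$$
Taking expectations and iterating gives $\mathbb E\bar g_{i+1}\le\sum_{k\le i}q(1-q)^{i-k}\,\mathbb Eg_{t_k}$. Summing over $i$ proves the lemma. ∎

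### A.4 Properties of the dispersion

Let $\eta=B/T$ and $\Lambda=\log(1+T)\lesssim\iota$, and define $\phi(y)=\int_0^y\log(1+p/\eta)\,dp$. On $[0,B]$, the function $\phi$ is nonnegative, nondecreasing and $\Lambda$-Lipschitz, with $\phi(0)=0$.

**Lemma 9.** *Let $x\in[0,B]^S$, $z=(s,a)$, $m=P_zx$, and $X=x(s')$ with $s'\sim P_z$. Then:*

*(a) $\mathsf{Var}_z(x)\le B\,\mathsf H_z(x)$;*

*(b) $\mathbb E(\min\{X,c\}-m)^2\le c\,\mathsf H_z(x)$ for every $c\ge m$;*

*(c) $\mathbb E(X-2m)^+\le\mathsf H_z(x)$;*

*(d) $\mathsf H_z(x)\le4\big(P_z\phi(x)-\phi(x(s))\big)+4\Lambda\,(x(s)-m)^++\eta$.*

*Proof.* Part (a) follows from $\max\{X,m\}\le B$.

For (b), use $\max\{X,m\}\le c$ when $X\le c$. When $X>c$, use that $y\mapsto(y-m)^2/y$ is increasing for $y\ge m$.

Part (c) follows from $(X-m)^2/X\ge X-2m$ when $X>2m$.

For (d), put $p=\max\{X,m\}$. Treating the cases $p\ge\eta$ and $p<\eta$ separately gives
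$$\frac{(X-m)^2}p\le\frac{2(X-m)^2}{p+\eta}+\eta .$$
Since $\phi''(y)=1/(y+\eta)$, Taylor's theorem gives
$$\frac{(X-m)^2}{2(p+\eta)}\le\phi(X)-\phi(m)-\phi'(m)(X-m).$$
Take expectations, and use $\phi(x(s))-\phi(m)\le\Lambda(x(s)-m)^+$. ∎

## Appendix B. Proof of the main lemmas

### B.1 Proof of Lemma 1

Fix $u$ and a pair $z$ with $d^\mu(z)>0$. The successors seen at visits to $z$ after time $u$ are i.i.d. with law $P_z$ and independent of $\Delta_u$. Apply Lemma 7 to the first $n$ of them, with $x=6\log(4SA(u+n)/\delta)$.

If these $n$ samples are used at step $t$, then $t>u+n$, so $b_t\ge36x$. The total failure probability over all $(z,u,n)$ is at most
$$\sum_{k\ge2}SA\,k\cdot6\Big(\frac{\delta}{4SAk}\Big)^3\le\frac{\delta^3}8 .$$
Outside this event, $\mathsf{LCB}_t(u,z)\le P_z\Delta_u$ always holds. Thus every backup at step $t$ satisfies $Q(a)\le r(s_t,a)+P_{s_t,a}V_{t-1}$.

Fix $t$, write $W=V^{\widehat\pi_t}$, and suppose that $\alpha:=\max_s(V_t(s)-W(s))>0$. Every maximizer has been updated at least once. Among the maximizers, choose the state $s$ whose last update is earliest, and let $t'\le t$ be the time of that update. For $z=(s,\widehat\pi_t(s))$,
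$$\alpha=V_t(s)-W(s)\le P_z(V_{t'-1}-W).$$

Every maximizer strictly increased at some step in $[t',t]$, so $V_{t'-1}-W<\alpha$ at these states. At all other states, $V_{t'-1}-W\le V_t-W<\alpha$. At $\bot$ the difference is zero. The right-hand side is therefore less than $\alpha$, a contradiction. ∎

### B.2 Proof of Lemma 2

Put $\bar w(s)=d^\pi(s)/d^\mu(s)$. Then $\mathbb E[w(z_t)\mid\mathcal F_t]=\bar w(s_t)$ and $\bar w(s_\circ)=1$. We may also replace $P_{z_t}f_t$ by $f_t(s_t')$ under the expectation. The terms at $s_\circ$ cancel, so the quantity to be bounded is the sum over $s\ne s_\circ$ of
$$
\mathbb E\sum_{i\ge1}\omega_i\,f_{t_i-1}(s)-\bar w(s)\,\mathbb E\sum_{i\ge1}f_{t_i}(s).\tag{6}
$$
Here $t_1<t_2<\cdots$ are the visits to $s$, and $\omega_i=w(z_{t_i-1})$ is the weight of the pair through which $s$ is entered.

Only the last step of an excursion from $s$ has successor $s$. Hence
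$$\omega_{i+1}=\sum_{t_i\le t<t_{i+1}}w(z_t)\mathbf 1\{s'_t=s\}.$$
By fact 2 of Appendix A.1 and the flow equation for $d^\pi$,
$$
\mathbb E[\omega_{i+1}\mid\mathcal F_{t_i}]=\sum_z\frac{d^\mu(z)}{d^\mu(s)}\,w(z)P_z(s)=\frac{\sum_zd^\pi(z)P_z(s)}{d^\mu(s)}=\bar w(s).
$$
With $t_0=0$, expression (6) therefore equals
$$\mathbb E\sum_{i\ge1}\omega_i\big(f_{t_i-1}(s)-f_{t_{i-1}}(s)\big).$$
Its absolute value is at most $C\,\mathbb E\sum_t|f_t(s)-f_{t-1}(s)|$. Summing over $s$ completes the proof. ∎

### B.3 Proof of Lemma 3

Fix $s$, and let $g_t=I_t\,\beta^-_{(s,\pi(s))}(V_t)$, with $g_0=0$. When $s_t\ne s$, the value at $s$ is unchanged and the other values do not decrease. Since also $\beta^-(V_0)=0$, Lemma 8 applies. Moreover, $I_t\,\beta^-_{(s,\pi(s))}(U_t^j)\le g_{\tau_t^j}$. Multiplying by $\bar w(s)$ and summing over $s$ gives
$$
\langle\beta^-(U^j)\rangle\le\langle\beta^-(V)\rangle .\tag{7}
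$$
Together with (4), this proves the first claim.

Next apply Lemma 8 at $s_\circ$, with $g_t=I_t(v-V_t(s_\circ))\ge0$ for $t\ge1$. This process can increase only at $t=1$, where $s_1=s_\circ$. We obtain
$$\mathbb E\sum_tI_t\chi_t^j\,\mathbf 1\{s_t=s_\circ\}\big(v-U^j_t(s_\circ)\big)\le G.$$

Finally, apply Lemma 2 to $f_t=I_t\chi_t^j(V^\pi-U_t^j)$, whose coordinates have total variation at most $3B$. This gives $\langle\chi^j\beta(U^j)\rangle\le G+3SCB$. By (7) and (4),
$$\langle\chi^j\beta^+(U^j)\rangle\le G+3SCB+\langle\beta^-(V)\rangle\le2Y.\qquad∎$$

### B.4 Proof of Lemma 4

Let $x_t=I_t\chi_t^k(U_t^j-U_t^k)$. Each coordinate of $I_t\chi_t^kU_t^j$ and of $I_t\chi_t^kU_t^k$ lies in $[0,B]$, is nondecreasing on an interval of times, and vanishes elsewhere. Each coordinate of $\phi(x_t)$ therefore has total variation at most $4B\Lambda$. Since $\phi\ge0$, Lemma 2 gives
$$\mathbb E\sum_tw(z_t)\big(P_{z_t}\phi(x_t)-\phi(x_t(s_t))\big)\le4SCB\Lambda .$$
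Furthermore, for $z=(s,a)$,
$$x_t(s)-P_zx_t=I_t\chi_t^k\big(\beta_z(U_t^k)-\beta_z(U_t^j)\big)\le I_t\big(\chi_t^k\beta_z^+(U_t^k)+\beta_z^-(U_t^j)\big).$$
Lemmas 9(d) and 3 now yield
$$\langle\chi^k\mathsf H(U^j-U^k)\rangle\le16SCB\Lambda+12\Lambda Y+CT\eta\lesssim\iota Y.$$

For the second claim, take $x_t=I_t(\chi_t^j-\chi_t^{j+1})U_t^j$. The same variation bound holds, and
$$x_t(s)-P_zx_t\le I_t\big(r(z)+\beta_z^-(U_t^j)\big).$$
The same argument, now using (5), gives a bound of order $\iota\kappa Y$. ∎

### B.5 Proof of Lemma 5

Let $\widehat r_t$ be the reward table at the start of step $t$. Line 2 ensures $V_t(s_t)\ge Q(a_t)$, and the stack sums to $V_{t-1}$. Thus
$$
\beta^+_{z_t}(V_t)\le\big(r(z_t)-\widehat r_t(z_t)\big)+\|V_t-V_{t-1}\|_1+\sum_{u\text{ on the stack}}\big(P_{z_t}\Delta_u-\mathsf{LCB}_t(u,z_t)\big)^+ .
$$
The first term is nonzero only at the first visit to a pair. The second sums to at most $SB$ over $t<\sigma$. Each therefore contributes at most $SCB$ to $\langle\beta^+(V)\rangle$.

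For the third term, fix $(u,z)$ and put $m=P_z\Delta_u$. The partial sums of
$$\mathbf 1\{t\in\mathcal T_{u,z}\}\big(\Delta_u(s'_t)-m\big)$$
form a martingale. Let $Z^*$ be its maximal absolute value, and let $R^2$ be the sum of its squared increments.

At the $(n+1)$-th time $t$ in $\mathcal T_{u,z}$, the entry holds $n$ samples for $z$. If $n>b_t$, then (1) and $n\widehat v\le R^2$ give
$$m-\mathsf{LCB}_t(u,z)\le\frac{b_tm+Z^*+\sqrt{b_t}\,R}{n}.$$
If $n\le b_t$, the left side is at most $m\le2b_tm/(n+1)$.

Since $b_t\lesssim\iota$ and $n<T$, the sum of the positive parts over $\mathcal T_{u,z}$ is
$$\lesssim\iota^2\big(m\mathbf 1\{\mathcal T_{u,z}\ne\emptyset\}+Z^*+R\big).$$
Davis's inequality gives $\mathbb EZ^*\lesssim\mathbb ER$, so the expectation of this sum is $\lesssim\iota^2\,\mathbb E\Gamma_{u,z}$. Multiply by $w(z)$ and sum over $(u,z)$. ∎

### B.6 Proof of Lemma 6

Only entries of level less than $J$ can have $\mathcal T_{u,z}\ne\emptyset$.

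#### B.6.1 Base entries

Let $\gamma=\kappa B/\theta\ge B$. Since $\sqrt y\le\gamma+y/\gamma$,
$$\Gamma_{u,z}\le2\gamma+\frac1\gamma\sum_{t\in\mathcal T_{u,z}}\big(\Delta_u(s'_t)-P_z\Delta_u\big)^2 .$$
Base entries of level $j$ correspond to draws of level exactly $j$ before the first draw above $j$. Their expected number is one. By Lemmas 9(a) and 4,
$$
\sum_zw(z)\,\mathbb E\sum_{u\ \mathrm{base}}\Gamma_{u,z}\le2\gamma JSC+\frac B\gamma\sum_{j<J}\langle(\chi^j-\chi^{j+1})\mathsf H(U^j)\rangle\lesssim\frac{SCB\kappa\iota}\theta+\theta\iota^2Y .
$$

#### B.6.2 Inner entries

Fix $j<J$ and a pair $z$ with $w(z)>0$. Let $t_1<t_2<\cdots$ be the visits to $z$. In this subsection, a subscript $i$ on $I$, $\chi$ or $U$ stands for time $t_i$.

Let $\xi_i^k$ indicate that a level at least $k$ is drawn during $[t_i,t_{i+1})$. The vectors $(\xi_i^k)_{k\ge0}$ are i.i.d. over $i$, and each is independent of the history through the choice of $a_{t_i}$. Put $q_k=\mathbb E\xi_i^k$. Then
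$$q_k/2\le q_{k+1}\le q_k,\qquad q_k\to0 .$$
The lower bound holds because the first draw that is at least $k$ exceeds $k$ with probability $1/2$.

For $x\in[0,B]^S$, define
$$
\Psi(x)=\min_{P_zx\le c\le B}\Big\{P_z(x-c)^++\frac{q_j}\theta\,c\Big\},
$$
and let $c(x)$ be the smallest minimizer. The function $\Psi$ is nondecreasing in $x$, and $\Psi\le q_jB/\theta$.

**Step 1: truncating the increments.** Consider an inner entry $u$ of level $j$ with $\mathcal T_{u,z}\ne\emptyset$. Put $m=P_z\Delta_u$, $c=c(\Delta_u)$ and $X_t=\Delta_u(s_t')$. Split
$$X_t-m=(\min\{X_t,c\}-m)+(X_t-c)^+.$$
The triangle inequality, the bound $\sqrt y\le c/(4\theta)+\theta y/c$, and $m\le c$ give
$$
\Gamma_{u,z}\le\frac c\theta+\sum_{t\in\mathcal T_{u,z}}\Big[\frac\theta c\big(\min\{X_t,c\}-m\big)^2+(X_t-c)^+\Big].\tag{8}
$$
If $c=0$, both sides vanish almost surely.

Charge the term $c/\theta$ to the last time $t_i$ in $\mathcal T_{u,z}$. Either $\xi_i^j=1$, or $t_i$ is the last visit to $z$ before $\sigma$. The second case concerns at most one entry of level $j$. With $x_i=U_i^j-U_i^{j+1}$, these terms therefore total at most
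$$\frac B\theta+\sum_iI_i\,\xi_i^j\,\frac{c(x_i)}\theta .$$
Under the expectation we may replace $\xi_i^j$ by $q_j$. Summing (8) over $u$ and using Lemma 9(b), we get
$$
\mathbb E\sum_{u\text{ inner, level }j}\Gamma_{u,z}\le\frac B\theta+\theta\,\mathbb E\sum_iI_i\chi_i^{j+1}\mathsf H_z(x_i)+\mathbb E\sum_iI_i\Psi(x_i).\tag{9}
$$

**Step 2: passing to a longer time scale.** Write $y_i^k=U_i^0-U_i^k$. This is the increase of $V$ over the steps in $(\tau^k_{t_i},t_i-1]$. Since $x_i\le y_i^{j+1}$,
$$
\mathbb E\sum_iI_i\Psi(x_i)\le\frac1{q_{j+1}}\,\mathbb E\sum_iI_i\,\xi_i^{j+1}\,\Psi(y_i^{j+1}).\tag{10}
$$
Let $k$ be the least level with $q_k\le\theta q_{j+1}$. Then $k>j+1$ and $q_k>\theta q_{j+1}/2$.

Cut the indices $i$ into consecutive blocks, each ending at an index with $\xi_i^k=1$. Call $i$ *marked* if $\xi_i^{j+1}=1$. The numbers of marked indices in the blocks are i.i.d. geometric with mean $q_{j+1}/q_k<2/\theta$. Let $n_*$ be their maximum over the first $T$ blocks, so that $\mathbb En_*\lesssim\iota/\theta$. These $T$ blocks contain all visits before $\sigma$.

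Consider a block other than the first, whose last index $e$ satisfies $t_e<\sigma$. Then $\chi_e^k=1$. If $i$ is marked and $i'>i$, then $\tau^{j+1}_{t_{i'}}\ge t_i$. The intervals defining $y_i^{j+1}$ are therefore disjoint for distinct marked indices. Since $\tau^k_{t_i}$ is constant on the block, the intervals of its marked indices all lie inside the interval defining $y_e^k$. Hence
$$\sum_{i\text{ marked in the block}}y_i^{j+1}\le y_e^k .$$

Use the common threshold $c=\min\{2P_zy_e^k,B\}$ for these vectors. It is feasible in the definition of each $\Psi(y_i^{j+1})$. The map $y\mapsto(y-c)^+$ is superadditive on $[0,\infty)$. Also, $P_z(y_e^k-c)^+\le\mathsf H_z(y_e^k)$: this is Lemma 9(c) if $c<B$, and is trivial if $c=B$. Therefore
$$
\sum_{i\text{ marked in the block}}\Psi(y_i^{j+1})\le\mathsf H_z(y_e^k)+\frac{2n_*q_j}\theta\,P_zy_e^k .\tag{11}
$$

For different blocks, the intervals defining $y_e^k$ are disjoint. So the numbers $P_zy_e^k$ in (11) sum to at most $B$. At most two other blocks contribute to (10), namely the first block and the block cut by $\sigma$. Each contributes at most $n_*q_jB/\theta$. Altogether,
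$$
\sum_iI_i\,\xi_i^{j+1}\Psi(y_i^{j+1})\le\sum_iI_i\,\xi_i^k\,\chi_i^k\,\mathsf H_z(y_i^k)+\frac{4n_*q_jB}\theta .
$$
Take expectations, and use (10), $q_k\le\theta q_{j+1}$ and $q_j\le2q_{j+1}$. This gives
$$
\mathbb E\sum_iI_i\Psi(x_i)\lesssim\theta\,\mathbb E\sum_iI_i\,\chi_i^k\,\mathsf H_z(y_i^k)+\frac{B\iota}{\theta^2}.\tag{12}
$$

**Step 3: summing up.** The level $k$ depends on $z$, but $I_i\chi_i^k=0$ whenever $k\ge J$. We may therefore bound the first term in (12) by its sum over $1\le k<J$. Substitute into (9), multiply by $w(z)$, and sum over $z$ and $j<J$:
$$
\sum_zw(z)\,\mathbb E\sum_{u\text{ inner}}\Gamma_{u,z}\lesssim\theta\sum_{j<J}\langle\chi^{j+1}\mathsf H(U^j-U^{j+1})\rangle+\theta J\sum_{1\le k<J}\langle\chi^k\mathsf H(U^0-U^k)\rangle+\frac{JSCB\iota}{\theta^2}.
$$
By Lemma 4 and $J\lesssim\iota$, the right-hand side is $\lesssim\theta\iota^3Y+SCB\iota^2/\theta^2$. ∎

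## References

- Chang, L.-C. and Bansal, S. (2026). Q-learning for reachability in MEC-free MDPs. arXiv:2610.01781.
- Chatterjee, K., de Alfaro, L. and Henzinger, T. A. (2006). Strategy improvement for concurrent reachability games. *QEST*.
- Chen, L., Jafarnia-Jahromi, M., Jain, R. and Luo, H. (2021). Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. *NeurIPS*.
- Chen, Z., Lu, C. and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Davis, B. (1970). On the integrability of the martingale square function. *Israel Journal of Mathematics*.
- Jiang, N. and Agarwal, A. (2018). Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*.
- Li, G., Shi, L., Chen, Y., Chi, Y. and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
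- Norris, J. R. (1997). *Markov Chains*. Cambridge University Press.
- Palasamudram, A., Svoboda, J., Bansal, S. and Chatterjee, K. (2026). Reinforcement learning for reachability: Guaranteeing asymptotic optimality. arXiv:2605.24740.
- Pugh, W. (1990). Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
- Ren, T., Li, J., Dai, B., Du, S. S. and Sanghavi, S. (2021). Nearly horizon-free offline reinforcement learning. *NeurIPS*.
- Shi, L., Li, G., Wei, Y., Chen, Y. and Chi, Y. (2022). Pessimistic Q-learning for offline reinforcement learning: Towards optimal sample complexity. arXiv:2202.13890.
- Sidford, A., Wang, M., Wu, X., Yang, L. and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
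- Tarbouriech, J., Zhou, R., Du, S. S., Pirotta, M., Valko, M. and Lazaric, A. (2021). Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. *NeurIPS*.
- Wang, Z., Zhou, D., Lui, J. C. S. and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv preprint.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*.
- Xie, T., Jiang, N., Wang, H., Xiong, C. and Bai, Y. (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.
- Xuan, Z. and Wang, Y. (2026). Exact model-free policy iteration for co-safe LTL planning. arXiv:2608.05047.
- Yan, Y., Li, G., Chen, Y. and Fan, J. (2023). The efficacy of pessimism in asynchronous Q-learning. *IEEE Transactions on Information Theory*.
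- Yang, C., Littman, M. L. and Carbin, M. (2022). On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*.
- Yin, M., Chen, W., Wang, M. and Wang, Y.-X. (2022). Offline stochastic shortest path: Learning, evaluation and towards optimality. *UAI*.
- Zhang, Z., Ji, X. and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Zhang, Z., Zhou, Y. and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
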